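\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\M}{\mathfrak{M}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmax}{arg\,max}
\setlist[enumerate]{label={\rm(\alph*)}}

\begin{document}

\title{Backward martingale transport and equilibrium with competing
insiders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the model of Rochet and Vila with $N\ge2$ insiders, all of
whom know the noise order $U$ and the asset value $V$. The pair
$(U,V)$ has a density and finite second moments. For one stock, we
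prove that an equilibrium exists if $V$ is bounded or $U$ is unbounded
in both directions. It comes from a variational problem over maximal
monotone sets and is unique among the equilibria that maximize the
Cournot potential. As $N\to\infty$, the total order in every sequence
of one-stock equilibria converges to the isotonic regression of $U$ on
$V$, and the price converges to $V$ if and only if $\E[U|V]$ is
increasing in $V$. If $U$ and $V$ are independent and $V$ has a
continuous positive density on a compact interval, then the rescaled
total order is asymptotically Gaussian, even though $U$ need not be,
and the rescaled pricing rule converges to that of Back's
continuous-time model. With two or more stocks, an equilibrium in pure
strategies may fail to exist, even for a mixture of four Gaussian
laws.
\end{abstract}

\begin{description}
\item[Keywords:] martingale optimal transport, Kyle equilibrium,
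Cournot competition, maximal monotone set, central limit theorem.
\item[AMS Subject Classification (2020):] 60G42, 91A10, 91B24, 91G15.
\end{description}

\section{Introduction}

Let $U$ and $V$ be $m$-dimensional random variables such that
$Y=(U,V)$ has a density and finite second moments, and let $N\ge2$ be
an integer. We look for a $Y$-measurable random variable $R$ and a
Borel function $f:\R^m\to\R^m$ such that
\[
f(R)=\E[V|R],\qquad
\frac{R-U}{N}\in\argmax_{q\in\R^m}
\Bigl\langle q,\,V-f\Bigl(U+\frac{N-1}{N}(R-U)+q\Bigr)\Bigr\rangle .
\]
These relations describe an equilibrium in a one-period market with
$m$ stocks. Each of $N$ insiders knows the order $U$ of the noise
traders and the value $V$ of the stocks. The market maker sees only
the total order $R$ and sets the price $f(R)$.

The case $N=1$ is the version of the model of Kyle~\cite{Kyle} due to
Rochet and Vila~\cite{RV}. They observed that the equilibrium pricing
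rule minimizes the expected profit of the insider, which allowed them
to dispense with Gaussian assumptions. Kramkov and Xu~\cite{KX}
identified this principle as the dual of a backward martingale
transport problem. Kramkov and S\^{i}rbu~\cite{KS1,KS2} used it to
prove existence and uniqueness for any number of stocks. The principle
is tied to monopoly: competing insiders do not maximize their joint
profit. We obtain the following results for $N\ge2$.
\begin{enumerate}
\item For one stock, Theorem~\ref{th:exist} constructs an equilibrium,
provided that $V$ is bounded or $U$ is unbounded in both directions.
Its total order and price are unique among the equilibria in which the
insiders maximize the potential of their Cournot game.
\item For one stock and \emph{every} sequence of equilibria,
Theorem~\ref{th:limit} shows that, as $N\to\infty$, the total order
converges to the isotonic regression of $U$ on $V$. Competition
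reveals $V$ and eliminates the profit of the insiders if and only if
$\E[U|V]$ is an increasing function of $V$.
\item Suppose, in addition, that $U$ and $V$ are independent, that $U$
has mean $0$ and variance $\sigma^2$, and that $V$ has a continuous
positive density on a compact interval. Theorem~\ref{th:clt} shows
that for \emph{every} sequence of equilibria
\[
\sqrt N R_N\to\sigma\Phi^{-1}(F_V(V)),\qquad
f_N(z/\sqrt N)\to F_V^{-1}(\Phi(z/\sigma)),
\]
where $F_V$ and $\Phi$ are the distribution functions of $V$ and of
the standard Gaussian law.
\item For $m\ge2$ stocks, Theorem~\ref{th:none} gives an open set of
laws in which no law with a density admits an equilibrium in pure
strategies. Thus, the multi-asset existence theorem of~\cite{KS2} does
not survive the arrival of a second insider.
\end{enumerate}
The restriction in the uniqueness part of (a) cannot be dropped, as
Example~\ref{ex:two} shows. Items (b) and (c) need no such
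restriction.

The limits in (c) are the terminal order and the terminal pricing rule
in the continuous-time model of Back~\cite{Back}; see~\cite{BCEL} for
their relation to optimal transport. In that model the Gaussian law is
an input, because the noise is a Brownian motion. Here there is a
single trading date, the noise $U$ is fixed, and no independent
variables are averaged. The Gaussian law is produced by competition.

For (a) we start from the ordinal potential of the Cournot game found
by Monderer and Shapley~\cite{MS}. Any increasing function of it is
again an ordinal potential. The new observation is that, for the power
$2/(N+1)$, minimizing the expected maximal potential over pricing
rules yields the martingale condition, and that this power is convex
in the total order. The difficulty in (c) is that an arbitrary
equilibrium comes with no variational principle and no smoothness. We
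show that the Nash condition bounds a Jacobian just enough for
conservation of mass to make the pricing rule asymptotically linear on
the scale of one insider's order. Item (d) exploits non-symmetric
price impact, a feature of multi-asset equilibria exhibited
in~\cite{KS2}.

Competition among insiders has been studied mostly in linear-Gaussian
models, see~\cite{HS,FV,BCW} and, recently,~\cite{CL,ACC}. Bagnoli,
Viswanathan, and Holden~\cite{BVH} and N\"oldeke and
Tr\"oger~\cite{NT} ask which laws admit a \emph{linear} equilibrium.
\c{C}etin and Waelbroeck~\cite{CW} allow several insiders and
non-Gaussian values under a different mechanism, a limit order book.
The result closest to (b) is due to Lambert, Ostrovsky, and
Panov~\cite{LOP}. For linear equilibria in Gaussian models, with much
more general signals than ours, they show that the aggregation of
information depends on the sign of the correlation between $U$ and
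$V$. We know of no earlier existence or limit theorem for the present
model beyond linear equilibria. We do not address unbounded $V$ in (c)
or mixed strategies in (d).

\subsection*{Notations}

Unless stated otherwise, $N\ge2$ and $Y=(U,V)$ is square integrable
and has a density on $\R^{2m}$. Relations between random variables
hold almost surely, conditional expectations are taken with regular
conditional laws, and \emph{increasing} means nondecreasing. A
$Y$-measurable $X$ with $\E[Y|X]=X$ is called a \emph{backward
martingale map}.

We write points of $\R^m\times\R^m$ as $x=(r,p)$ and $y=(u,v)$ and set
$s(x):=\ip rp$. A set $G$ is \emph{monotone} if $s(x-x')\ge0$ for
$x,x'\in G$, and $\M$ is the family of maximal monotone sets. By
Minty's theorem, these are the sets $\{p-r=h(p+r)\}$ with
$1$-Lipschitz $h:\R^m\to\R^m$. The Fitzpatrick function of a set $F$
is
\[
\psi_F(y):=\sup_{x\in F}\bigl(\ip rv+\ip up-\ip rp\bigr)
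=s(y)+\sup_{x\in F}\ip{r-u}{v-p}.
\]
We use two facts from \cite[Theorems~A.2 and~A.3]{KS1}.
\begin{enumerate}[label={\rm(F\arabic*)}]
\item If $G\in\M$, then $\psi_G\ge s$, with equality exactly on $G$.
\item If $\psi$ is a closed convex function and $\psi\ge s$, then
$\psi\ge\psi_G$ for some $G\in\M$.
\end{enumerate}

\section{Equilibria and backward martingale maps}

\begin{Definition}
Let $Q_1,\dots,Q_N$ be square integrable $Y$-measurable orders in
$\R^m$ and $f:\R^m\to\R^m$ be a Borel function. Denote
\[
Q:=Q_1+\dots+Q_N,\quad R:=U+Q,\quad P:=f(R),\quad X:=(R,P).
\]
The orders and the pricing rule $f$ form an \emph{equilibrium} if
$P=\E[V|R]$ and
\[
Q_i\in\argmax_{q\in\R^m}\ip{q}{V-f(R-Q_i+q)},\quad i=1,\dots,N.
\]
\end{Definition}

Taking $q=r-R+Q_i$ and averaging over $i$, we obtain
\begin{equation}\label{eq:avg}
\ip{r-U'}{V-f(r)}\le\ip{R-U'}{V-P},\quad r\in\R^m,
\qquad\text{where } U':=R-Q/N.
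\end{equation}
Conversely, \eqref{eq:avg} states that the equal orders $Q_i=Q/N$ are
best responses. We therefore call the pair $(R,f)$ an equilibrium if
$P=\E[V|R]$ and \eqref{eq:avg} holds. No monotonicity or continuity of
$f$ is assumed.

\begin{Theorem}\label{th:struct}
Let $(R,f)$ be an equilibrium. Then $X$ is a backward martingale map
and
\begin{equation}\label{eq:mono}
\ip{r-R}{f(r)-P}\ge0,\quad r\in\R^m.
\end{equation}
Moreover, there is $G\in\M$ such that $X\in G$ and
\begin{equation}\label{eq:nash}
N\ip{r-R}{V-p}\le\ip{R-U}{p-P},\quad (r,p)\in G.
\end{equation}
\end{Theorem}

The main point is the identity $\E[U|R]=R$, which is not a part of the
definition. The density of $Y$ enters through the following lemma.

\begin{Lemma}\label{lem:null}
Let $\psi$ be a proper closed convex function on $\R^{2m}$. The points
$(Nu-(N-1)r,v)$ such that $\partial\psi(u,v)$ contains $(p,r)$ and
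$(p,w)$ for some $p$ and some $w\ne r$ form a Lebesgue null set.
\end{Lemma}

\begin{proof}
The map $J=(J_1,J_2):=(\mathrm{id}+\partial\psi)^{-1}$ is Lipschitz on
$\R^{2m}$ and is the gradient of the conjugate of
$\psi+\frac12|\cdot|^2$. For $z=(z_1,z_2)$ we set
\[
\Theta(z):=\bigl(NJ_1(z)-(N-1)(z_2-J_2(z)),\,J_2(z)\bigr).
\]
A point from the statement equals $\Theta(z)$ for $z=(u+p,v+r)$, and
$J$ is constant on the segment from $z$ to $z+(0,e)$, where $e:=w-r$.
If $J$ is differentiable at $z$, then the symmetric matrix $DJ(z)$
annihilates $(0,e)$. Hence, $e^TDJ_2(z)=0$ and $\det D\Theta(z)=0$. By
Rademacher's theorem and the area formula, $\Theta$ maps its critical
points and the points where $J$ is not differentiable to a null set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:struct}]
Let $\psi$ be the Fitzpatrick function of the graph of $f$ and
$Y':=(U',V)$. The choice $r=u$ shows that $\psi\ge s$. By
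\eqref{eq:avg},
\[
\psi(Y')=\ip RV+\ip{U'}P-\ip RP,\qquad (P,R)\in\partial\psi(Y').
\]
Set $W:=\E[U'|R]$. By Jensen's inequality,
$\psi(W,P)\le\E[\psi(Y')|R]=\ip WP$. Thus, the convex function $\psi$
touches its smooth minorant $s$ at $(W,P)$ and so dominates the
tangent plane of $s$ at that point:
\[
\psi(u,v)\ge\ip uP+\ip Wv-\ip WP .
\]
At $(u,v)=Y'$ the two sides have the same conditional expectation
given $R$. Hence, they coincide and $(P,W)\in\partial\psi(Y')$. Since
$Y=(NU'-(N-1)R,V)$ has a density, Lemma~\ref{lem:null} yields $W=R$.

It follows that $\E[Q|R]=0$, so that $\E[Y|X]=X$, and that
$\psi(X)=s(X)$, which is \eqref{eq:mono}. By (F2), there is $G\in\M$
with $\psi_G\le\psi$, and by (F1), $X\in G$. The inequality
$\psi_G(Y')\le\psi(Y')$ is \eqref{eq:nash}.
\end{proof}

For later use we note that, whenever $X\in G$ and \eqref{eq:nash}
holds,
\begin{equation}\label{eq:profit}
\ip{R-U}{V-P}=N\bigl(\psi_G(Y')-s(Y')\bigr)\ge0 .
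\end{equation}

In the rest of the section $m=1$. A set $G\in\M$ is then a continuous
curve, parametrized by $r+p\in\R$, along which both coordinates
increase. We define the increasing function
\[
g(p)=g_G(p):=\inf\{r:\ (r,p')\in G\text{ for some }p'\ge p\}
\in[-\infty,\infty].
\]
In the interior of the projection of $G$ on the $p$-axis, $g$ is
finite and left-continuous, and $(g(p),p)\in G$.

\begin{Lemma}\label{lem:squeeze}
Let $x_0=(r_0,p_0)\in G$. Suppose that $h_-(p)\le r\le h_+(p)$ for all
$(r,p)\in G$ near $x_0$, where $h_\pm(p_0)=r_0$ and $h_\pm'(p_0)>0$.
Then $x_0$ is the only point of $G$ on the horizontal and vertical
lines through it, $g(p_0)=r_0$, and $g'(p_0)=h_-'(p_0)=h_+'(p_0)$.
\end{Lemma}

\begin{proof}
The bounds exclude a horizontal segment at $x_0$. Hence, $p-p_0$ takes
small values of both signs along $G$. Dividing the bounds on $r-r_0$
by $p-p_0$, we see that the derivatives of $h_-$ and $h_+$ agree and
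equal $g'(p_0)$. As this number is positive, there is no vertical
segment at $x_0$.
\end{proof}

\begin{Lemma}\label{lem:one}
Let $m=1$, $(R,f)$ be an equilibrium, $G$ be given by
Theorem~\ref{th:struct}, and $g=g_G$. Then $Q(V-P)>0$, $R=g(P)$, $g$
is differentiable at $P$, and
\begin{equation}\label{eq:line}
V-P=a(P)Q,\qquad\text{where } a:=\frac1{Ng'} .
\end{equation}
Every $p$ strictly between $P$ and $V$ is interior to the projection
of $G$ on the $p$-axis and
\begin{equation}\label{eq:hyp}
|g(p)-R|\le\frac{|Q|}{N}\,\frac{|p-P|}{|V-p|}.
\end{equation}
\end{Lemma}

\begin{proof}
If $Q(V-P)=0$, then $Y'\in G$ by \eqref{eq:profit} and (F1). Either
$Q=0$ and $Y\in G$, or $V=P$ is the level of one of the countably many
horizontal segments of $G$. Both events have probability zero.

As $\E[Q|X]=0$, the conditional law given $X$ charges both signs of
$Q$. For $p$ on the same side of $V$ as $P$, \eqref{eq:nash} reads
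\[
r\le R+\frac{Q(p-P)}{N(V-p)}\ \text{ if } Q>0,\qquad
r\ge R+\frac{Q(p-P)}{N(V-p)}\ \text{ if } Q<0 .
\]
Lemma~\ref{lem:squeeze} gives $R=g(P)$ and \eqref{eq:line}. The same
bounds force the curve $G$ to reach every level strictly between $P$
and $V$ and yield \eqref{eq:hyp}.
\end{proof}

\section{Existence and uniqueness of potential equilibrium}

In this section $m=1$. For positive orders, the game of the insiders
has the ordinal potential $q_1\cdots q_N\,(V-f(U+\sum_iq_i))$,
see~\cite{MS}. Given the total order $r$, it is largest for equal
orders, where it is proportional to $(r-U)^N(V-f(r))$. We raise this
quantity to the power $2/(N+1)$ and treat sales symmetrically:
\[
c(x,y):=|r-u|^\alpha|v-p|^\beta\,1_{\{(r-u)(v-p)>0\}},\qquad
\alpha:=\frac{2N}{N+1},\quad\beta:=\frac2{N+1}.
\]
The function $c$ is continuous. It is also convex and continuously
differentiable in $r$. We call an equilibrium $(R,f)$ \emph{potential}
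if
\[
R\in\argmax_{r\in\R}c\bigl((r,f(r)),Y\bigr).
\]
For $F\subset\R^2$ we set $\phi_F(y):=\sup_{x\in F}c(x,y)$ and
consider the problem:
\begin{equation}\label{eq:dual}
\text{minimize}\quad\E[\phi_G(Y)]\quad\text{over}\quad G\in\M .
\end{equation}
For $N=1$ one has $\phi_G=\psi_G-s$, and \eqref{eq:dual} is the
problem studied in~\cite{RV,KX}.

\begin{Theorem}\label{th:exist}
Let $m=1$, $N\ge2$, and $Y=(U,V)$ be square integrable and have a
density. Assume that $V$ is bounded or that $U$ is unbounded in both
directions.
\begin{enumerate}
\item Problem~\eqref{eq:dual} has a solution. For every solution $G$,
the function $c(\cdot,Y)$ has a unique maximizer $X$ on $G$, and $X$
is a backward martingale map.
\item There is a potential equilibrium $(R,f)$ such that $f$ is
increasing and $(R,f(R))=X$.
\item Every potential equilibrium $(R,f)$ satisfies $(R,f(R))=X$.
\end{enumerate}
\end{Theorem}

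The condition on the ranges of $U$ and $V$ is the one used for $N=1$
in \cite[Section~6]{KS2}. It serves only to keep $f$ finite. We
prepare the proof with three lemmas.

\begin{Lemma}\label{lem:env}
Let $F\subset\R^2$ and suppose that for every $y\in\R^2$ there is
$x\in F$ with $s(x-y)\le0$. Then $\phi_G\le\phi_F$ for some $G\in\M$.
\end{Lemma}

\begin{proof}
In the coordinates $\xi=p+r$ and $\zeta=p-r$ we set
\[
h_1(\xi):=\inf_{(\xi',\zeta')\in F}(\zeta'+|\xi-\xi'|),\qquad
h_2(\xi):=\sup_{(\xi',\zeta')\in F}(\zeta'-|\xi-\xi'|).
\]
Each of these functions is $1$-Lipschitz or identically infinite. By
assumption, every point satisfies $\zeta\ge h_1(\xi)$ or
$\zeta\le h_2(\xi)$. Hence, $h_1\le h_2$. The function
$h:=\max(h_1,\min(h_2,0))$ is finite and $1$-Lipschitz and lies
between $h_1$ and $h_2$. Let $G$ be its graph and $x\in G$. Since
$h\ge h_1$, for every $\epsilon>0$ there is $(r',p')\in F$ with
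$r'\ge r-\epsilon$ and $p'\le p+\epsilon$. This gives
$c(x,y)\le\phi_F(y)$ if $r>u$ and $p<v$. If $r<u$ and $p>v$, we use
$h\le h_2$.
\end{proof}

\begin{Lemma}\label{lem:min}
Problem~\eqref{eq:dual} has a solution. Let $G$ be a solution and $I$
and $J$ be the interiors of its projections on the two axes. Then
$Y\in(I\times J)\setminus G$, and $c(\cdot,Y)$ has a unique maximizer
$X$ on $G$. This maximizer is $Y$-measurable and $c(X,Y)>0$.
\end{Lemma}

\begin{proof}
For the diagonal $\{r=p\}$ we have $\phi_G(y)\le|u-v|^2$, so the
infimum is finite. If $G=\{p-r=h(p+r)\}$, then the point of $G$ with
$r+p=u+v$ gives
\begin{equation}\label{eq:coerc}
\phi_G(y)\ge\tfrac14\bigl(v-u-h(u+v)\bigr)^2 .
\end{equation}
Hence, $h_n(0)$ is bounded along a minimizing sequence, and we can
assume that $h_n$ converges locally uniformly. The limiting set $G$
satisfies $\phi_G\le\liminf\phi_{G_n}$ and is optimal by Fatou's
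lemma.

If $u$ or $v$ lies outside the closure of the corresponding
projection, then $c(\cdot,y)\to\infty$ along a branch of $G$. As $Y$
has a density, it belongs to the open set $D:=(I\times J)\setminus G$.
For $y$ near a point of $D$, all $x\in G$ with $c(x,y)>0$ stay in one
compact arc, and $\phi_G$ is bounded away from zero by
\eqref{eq:coerc}. Thus, the supremum is attained, and at the
maximizers $|r-u|$ and $|v-p|$ are bounded away from zero. It follows
that $\phi_G$ is locally Lipschitz on $D$. At a point of
differentiability every maximizer satisfies
\[
\nabla\phi_G(y)=\phi_G(y)\Bigl(-\frac\alpha{r-u},\frac\beta{v-p}\Bigr),
\]
which determines it as a Borel function of $y$.
\end{proof}

\begin{Lemma}\label{lem:mart}
The maximizer $X=(R,P)$ from Lemma~\ref{lem:min} satisfies
$\E[Y|X]=X$ and is the only point of $G$ with first coordinate $R$.
\end{Lemma}

\begin{proof}
Let $\eta$ be a continuous function on $\R^2$ with compact support and
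$G_t:=\{(r+t\eta(x),p):x\in G\}$. The curve $G_t$ meets every line
$r+p=\mathrm{const}$. By Lemma~\ref{lem:env},
$\E[\phi_{G_t}(Y)]\ge\E[\phi_G(Y)]$.

The function $t\mapsto\phi_{G_t}(Y)$ is convex and, for $|t|\le1$, is
bounded by $\phi_G(Y)+C(1+|Y|^2)$. It is a maximum over a compact arc
of $G$, attained for $t=0$ only at $X$. By Danskin's theorem, its
derivative at $0$ is $\alpha\eta(X)c(X,Y)/Q$, where $Q:=R-U$.
Convexity justifies differentiation under the expectation. As $\eta$
is arbitrary,
\begin{equation}\label{eq:foc}
\E[c(X,Y)/Q\,|\,X]=0 .
\end{equation}
In particular, the conditional law given $X$ charges both signs of
$Q$. For $x\in G$ near $X$, the inequality $c(x,Y)\le c(X,Y)$ bounds
$r$ by
\[
U+Q\Bigl(\frac{V-P}{V-p}\Bigr)^{1/N},
\]
from above if $Q>0$ and from below if $Q<0$. Lemma~\ref{lem:squeeze}
yields the second assertion and shows that $V-P=a(P)Q$ with
$a=1/(Ng_G')$. Since $\alpha+\beta=2$, we obtain
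$c(X,Y)/Q=a(P)^\beta Q$. Thus, \eqref{eq:foc} becomes $\E[Q|X]=0$, and
then also $\E[V-P|X]=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exist}]
Item (a) is contained in Lemmas~\ref{lem:min} and~\ref{lem:mart}. In
particular, $X=(R,P)$ is square integrable.

(b): Let $b:=\|V\|_\infty\le\infty$ and
\[
\tilde f(r):=\sup\{p:\ (r',p)\in G\text{ for some }r'\le r\},\qquad
f:=\max(-b,\min(\tilde f,b)).
\]
If $b=\infty$, then $I=\R$, because $U\in I$. Hence, $f$ is finite and
increasing. By Lemma~\ref{lem:mart}, $f(R)=P$, and then $P=\E[V|R]$.
If $r>U$ and $f(r)<V$, then $-\infty<\tilde f(r)\le f(r)$, so that
$(r,\tilde f(r))\in G$ and
\begin{equation}\label{eq:pot}
c\bigl((r,f(r)),Y\bigr)\le\phi_G(Y)=c(X,Y).
\end{equation}
The case $r<U$, $f(r)>V$ is similar. Thus, \eqref{eq:pot} holds for
all $r$.

We verify \eqref{eq:avg} on $\{Q>0\}$; the argument for $Q<0$ is
symmetric. Let $r=U'+q$. If $q\le0$, then $f(r)\le P<V$ and the profit
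$q(V-f(r))$ is nonpositive. If $q>0$ and $f(r)<V$, then the inequality
of arithmetic and geometric means and \eqref{eq:pot} give
\begin{equation}\label{eq:amgm}
\Bigl(\frac QN\Bigr)^{N-1}q\,(V-f(r))
\le\Bigl(\frac{r-U}N\Bigr)^N(V-f(r))
\le\Bigl(\frac QN\Bigr)^N(V-P).
\end{equation}
In all cases $q(V-f(r))\le(V-P)Q/N$.

(c): Let $(\hat R,\hat f)$ be a potential equilibrium with the
associated $\hat Q$, $\hat P$, $\hat X$, and $\hat a$. As $V\in J$, we
have $\hat P\in J$ and $\bar X:=(g_G(\hat P),\hat P)\in G$. By
Lemma~\ref{lem:one} and the convexity of $c$ in $r$,
\begin{equation}\label{eq:chain}
\phi_G(Y)\ge c(\bar X,Y)\ge c(\hat X,Y)
+\alpha\,\hat a(\hat P)^\beta\hat Q\,\bigl(g_G(\hat P)-\hat R\bigr).
\end{equation}
The last term has zero conditional expectation given $\hat X$, by
Theorem~\ref{th:struct}. On the other hand, $c(\hat X,Y)=\phi_F(Y)$,
where $F$ is the graph of $\hat f$, and Lemma~\ref{lem:env} shows that
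$\E[\phi_F(Y)]\ge\E[\phi_G(Y)]$. Therefore, both inequalities in
\eqref{eq:chain} are equalities. Since $c((r,\hat P),Y)$ is strictly
convex in $r$ near $\hat R$, the second equality gives
$\hat X=\bar X\in G$. The first one then gives $\hat X=X$.
\end{proof}

With competition, there can be equilibria that are not potential.

\begin{Example}\label{ex:two}
Let $f(r)=\min(r,r/2)$ and $y_0=(-1,v_0)$, where $v_0>0$ solves
$(2v_0+1)^{N+1}=2(v_0+1)^{N+1}$. The potential at $y_0$ has two
maximizers, $(Nv_0-1)/(N+1)<0$ and $(2Nv_0-1)/(N+1)>0$. By
\eqref{eq:amgm}, both are strict Nash equilibria of the insiders. They
persist for $y$ near $y_0$ as the projections $x_1(y)$ and $x_2(y)$ on
the two linear pieces of the graph of $f$ along the lines of slopes
$-1/N$ and $-1/(2N)$. As $f$ lies below both linear pieces, $x_k(y)$
is also a Nash equilibrium at the reflected point $2x_k(y)-y$, where
the insiders sell.

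Take a small parallelogram $D$ around $y_0$ with sides of these two
slopes. Let the law of $Y$ put mass $1/2$ uniformly on $D$ and mass
$1/4$ uniformly on each of its two reflections. On the $k$th
reflection let $X$ be the corresponding point $x_k$. Divide $D$ into
$4\times4$ equal cells with signs $\epsilon_i\epsilon_j$, where
$\epsilon=(1,-1,-1,1)$. On each line parallel to a side, the positive
and the negative cells have equal lengths and the same barycenter.
Hence, $\E[Y|X]=X$ if we use $x_1$ on the positive cells and $x_2$ on
the negative ones, and also if we do the opposite. We obtain two
equilibria with different prices.
\end{Example}

\section{Competitive limit}

Let $m=1$ and $\mathcal C$ be the closed convex cone in $L_2$ formed
by the increasing functions of $V$. The projection $\hat U$ of $U$ on
$\mathcal C$ is the \emph{isotonic regression} of $U$ on $V$. For an
equilibrium $(R_N,f_N)$ with $N$ insiders, we denote their total
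expected profit by $\Pi_N:=\E[Q_N(V-P_N)]$.

\begin{Theorem}\label{th:limit}
Let $m=1$, $Y$ be square integrable and have a density, and
$(R_N,f_N)$ be any equilibrium with $N$ insiders, $N\ge2$. Then
$R_N\to\hat U$ in $L_2$ and $\Pi_N\to\E[(\hat U-U)V]$. Moreover, the
following are equivalent:
\begin{enumerate}
\item $\E[U|V]$ is an increasing function of $V$.
\item $\Pi_N\to0$.
\item $P_N\to V$ in $L_2$.
\end{enumerate}
\end{Theorem}

\begin{proof}
By Theorem~\ref{th:struct}, $R_N^2$ and $P_N^2$ are uniformly
integrable and $\Pi_N$ is bounded. Let $g_N$ be the function from
Lemma~\ref{lem:one}. For $\epsilon>0$, \eqref{eq:hyp} and the
monotonicity of $g_N$ imply that
\[
g_N(V-\epsilon)-\Delta_N\le R_N\le g_N(V+\epsilon)+\Delta_N,\qquad
\Delta_N:=\frac{Q_N(V-P_N)}{N\epsilon},
\]
and $\Delta_N\to0$ in $L_1$. By Helly's theorem, every subsequence has
a further one along which $g_N$ converges pointwise to an increasing
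$g_\infty:\R\to[-\infty,\infty]$. The atomless $V$ is a continuity
point of $g_\infty$. Hence, $R_N\to g_\infty(V)$ in probability and
then in $L_2$. For every bounded increasing $h$, we have
\begin{equation}\label{eq:test}
\E[Q_NR_N]=0,\qquad\E[Q_Nh(V)]=\E[Q_N(h(V)-h(P_N))]\ge0 .
\end{equation}
In the limit these relations characterize the projection on
$\mathcal C$. Thus, $g_\infty(V)=\hat U$ and the whole sequence $R_N$
converges. The limit of the profit follows from $\Pi_N=\E[Q_NV]$.

If (a) holds, then $\hat U=\E[U|V]$ and we obtain (b). If (b) holds,
then $|Q_N||V-P_N|\to0$ in $L_1$, while $Q_N\to\hat U-U$, which is
nonzero because $Y$ has a density. This gives (c). If (c) holds, then
the second identity in \eqref{eq:test}, which is valid for every
bounded Lipschitz $h$, yields $\E[(\hat U-U)h(V)]=0$. Hence,
$\E[U|V]=\hat U$ and (a) holds.
\end{proof}

\section{Central limit theorem for the total order}

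If $U$ and $V$ are independent, then $R_N\to\E[U]$. The next theorem
describes the fluctuations. We normalize $\E[U]$ to zero.

\begin{Theorem}\label{th:clt}
Let $m=1$ and $U$ and $V$ be independent. Assume that $U$ has a
density, mean $0$, and variance $\sigma^2<\infty$, and that $V$ takes
values in a compact interval, on which it has a continuous and
strictly positive density. Denote $Z:=\sigma\Phi^{-1}(F_V(V))$. Then,
for any sequence of equilibria $(R_N,f_N)$ with $N$ insiders,
\[
\sqrt N R_N\to Z\ \text{ almost surely},\qquad
\sqrt N\,\Pi_N\to\E[ZV],
\]
and $f_N(z/\sqrt N)\to F_V^{-1}(\Phi(z/\sigma))$ for every $z\in\R$.
\end{Theorem}

Such equilibria exist by Theorem~\ref{th:exist}. The number $\E[ZV]$
is the expected profit of the single insider in Back's model with
terminal noise variance $\sigma^2$.

For the proof we take the interval to be $[0,1]$, write $\rho$ and
$\pi$ for the densities of $U$ and $V$, and set $W:=1+|U|$. We omit
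the index $N$ and assume that $N$ is large. The letters $C$ and $c$
now denote positive constants that do not depend on $N$. After
removing a null set, the assertions of Theorem~\ref{th:struct} and
Lemma~\ref{lem:one} hold at every outcome, and $P,V\in(0,1)$. By
Lemma~\ref{lem:one}, $(g(p),p)\in G$ for all $p\in(0,1)$.
Theorem~\ref{th:limit} and its proof show that $Q\to-U$ and $P\to V$
in $L_2$ and that $g\to0$ locally uniformly on $(0,1)$.

We say that an outcome \emph{crosses} $p$ if $p$ lies strictly between
$P$ and $V$. By \eqref{eq:line}, on $\{P=p\}$ the vector $Y$ belongs
to a fixed line. Hence, $P$ is atomless. Using the independence and
$\E[Q|P]=0$, we obtain
\begin{equation}\label{eq:K}
K(p):=\E[R;V>p]=\E[Q(1_{\{V>p\}}-1_{\{P>p\}})]
=\E[\,|Q|;\ p\text{ is crossed}\,].
\end{equation}
The function $K$ is continuous and nonnegative and vanishes at $0$ and
$1$. Its maximum $\delta$ is positive and tends to $0$. The next four
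lemmas lead to a differential equation for the limit of $K/\delta$.

\begin{Lemma}\label{lem:len}
We have $|V-P|\le C\delta(1+|Q|)$. In particular, if $|g(p)|\le1$ and
$p$ is crossed or equals $V$, then
\begin{equation}\label{eq:W}
|Q|\le W,\qquad|R|\le W,\qquad|V-P|\le C\delta W .
\end{equation}
\end{Lemma}

\begin{proof}
The second assertion follows from the first, because $R$ lies between
$U$ and $g(p)$. Let $\ell\le1$ be the supremum of $|V-P|/(1+|Q|)$. We
take an outcome $(R_0,P_0,Q_0,V_0)$ at which this ratio is at least
$\ell/2$ and assume, by symmetry, that $Q_0>0$. By \eqref{eq:hyp},
\begin{equation}\label{eq:flat}
0\le g-R_0\le1/N\quad\text{on }J:=[P_0,P_0+\ell/4].
\end{equation}
Let $J'$ be the middle third of $J$. Fix $\kappa\in(0,1)$ such that
$\PP(|U-r|\ge2\kappa)\ge1/2$ for all $r$. If $V\in J'$ and
$|Q|\le\kappa$, then $|V-P|\le2\ell$. From \eqref{eq:flat} and, when
$P\notin J$, from \eqref{eq:hyp} at an endpoint of $J$, we deduce that
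$|R-R_0|\le25/N<\kappa$. Consequently,
\[
|Q|>\kappa\quad\text{on }E:=\{V\in J',\ |U-R_0|\ge2\kappa\}.
\]

Divide $J'$ into $n:=\lceil20/\kappa\rceil$ cells of length
$h:=\ell/(12n)$. Call a cell \emph{short} if it contains $V$ for some
outcome in $E$ with $|V-P|\le h$. At such an outcome, \eqref{eq:nash}
with $p=2P-V$ gives $|g(2P-V)-g(P)|\ge\kappa/(2N)$. Thus, $g$
increases by at least $\kappa/(2N)$ over the concentric interval of
length $5h$. By \eqref{eq:flat}, there are at most $10/\kappa\le n/2$
short cells. An outcome in $E$ with $V$ in any other cell crosses a
subinterval of $J$ of length $h$. By \eqref{eq:K} and the
independence,
\[
\frac{\delta\ell}4\ge\int_JK\,dp
\ge\kappa h\cdot\frac12\cdot\frac{\ell}{24}\min\pi\ge c\ell^2 .
\qedhere
\]
\end{proof}

Since $g(V)\to0$, \eqref{eq:W} shows that $P\to V$ at every outcome.
For $\eta>0$, we call $p\in(0,1)$ \emph{$\eta$-regular} if
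$K(p)\ge\eta\delta$ and $|g(p)|\le1$.

\begin{Lemma}\label{lem:lip}
Every $\eta$-regular point lies in an open interval of length at least
$c_\eta\delta$ on which the oscillation of $g$ is at most $C_\eta/N$.
If all points of $[p_1,p_2]$ are $\eta$-regular, then
\begin{equation}\label{eq:lip}
g(p_2)-g(p_1)\le\frac{C_\eta}N\Bigl(1+\frac{p_2-p_1}\delta\Bigr).
\end{equation}
\end{Lemma}

\begin{proof}
Let $p$ be $\eta$-regular. By \eqref{eq:W} and the independence, the
outcomes with $W>n$ contribute at most $C\delta\,\E[W^2;W>n]$ to the
last term of \eqref{eq:K}, and those with $|V-p|\le2t$ contribute at
most $Ct$. We choose $n=n_\eta$ and $t=c_\eta\delta$ so that the sum
is less than $\eta\delta$. Then some outcome crosses $p$ and has
$W\le n$ and $|V-p|>2t$. Let $p'$ be the point at distance $t$ from
$p$ in the direction of $V$. By \eqref{eq:hyp} and \eqref{eq:W}, the
open interval between $P$ and $p'$ has the required properties.

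In a minimal finite cover of $[p_1,p_2]$ by such intervals, each point
is covered at most twice and all but at most two intervals lie inside
$[p_1,p_2]$. Their number is thus at most $2+2(p_2-p_1)/t$, which
gives \eqref{eq:lip}.
\end{proof}

\begin{Lemma}\label{lem:comp}
Every subsequence has a further one along which $g/\delta\to\gamma$
pointwise and $K/\delta\to k$ locally uniformly on $(0,1)$. Here
$\gamma$ is finite and increasing, $dk=-\gamma\pi\,dp$, and $k>0$.
\end{Lemma}

\begin{proof}
Fix $0<p<p'<1$. If $V\ge p'$ and $P<p$, then $R>U$ and, by
\eqref{eq:W}, $W\ge c/\delta$. This and the symmetric observation give
\begin{equation}\label{eq:sand}
R\ge g(p)-\Delta\ \text{ on }\{V\ge p'\},\qquad
R\le g(p')+\Delta\ \text{ on }\{V\le p\},
\end{equation}
where $\Delta:=W1_{\{W\ge c/\delta\}}$ satisfies
$\E[\Delta]=o(\delta)$. As $\E[R;V\ge p']\le\delta$ and
$\E[R;V\le p]\ge-\delta$, the functions $g/\delta$ are locally bounded
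uniformly in $N$. We pass to a subsequence along which
$g/\delta\to\gamma$ and $K(1/2)/\delta$ converges. Then
$R/\delta=g(P)/\delta\to\gamma(V)$ almost surely and, by
\eqref{eq:sand}, in $L_1$ on $\{V\in I\}$ for every compact
$I\subset(0,1)$. This yields the convergence of $K/\delta$ and the
equation for $k$.

By \eqref{eq:sand},
$\delta=\max K\le K(1/2)+|g(1/4)|+|g(3/4)|+o(\delta)$. If $k$ were
identically zero, then so would be $\gamma$, contradicting this bound.
Being a nonnegative concave function of $F_V$, $k$ is strictly
positive on $(0,1)$.
\end{proof}

We work along such a subsequence. Every compact interval in $(0,1)$
then consists of $\eta$-regular points for some $\eta>0$ and all large
$N$. If $g$ were linear between $P$ and $V$, then \eqref{eq:line}
would give $N(g(V)-R)=Q$. The next lemma, the key step, shows that
this holds in the limit.

\begin{Lemma}\label{lem:lin}
We have $N(g(V)-R)\to-U$ in probability.
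\end{Lemma}

\begin{proof}
\emph{Step 1: the density of $(P,Q)$.} Let $A$ be the set of
$p\in(0,1)$ at which $g'(p)$ exists and belongs to $(0,\infty)$. For
$t\ne0$, let $A_t$ be the set of $p\in A$ such that, for all $p'\ne p$
in $(0,1)$,
\begin{equation}\label{eq:At}
t\,\frac{a(p)-\bar a(p,p')}{p'-p}\le1,\qquad\text{where }
\bar a(p,p'):=\frac{p'-p}{N(g(p')-g(p))}.
\end{equation}
These Borel sets decrease as $t$ moves away from $0$. For $t>0$ we set
$B_t:=A_t\cap A_{-t}$ and $B:=\bigcup_{t>0}B_t$. In view of
\eqref{eq:line}, inequality \eqref{eq:nash} gives $P\in A_Q$. As both
signs of $Q$ occur given $P$, we also have $P\in B$ almost surely.

For $p,p'\in A_t$, we add \eqref{eq:At} to the same inequality with
$p$ and $p'$ exchanged:
\[
t\,\frac{a(p')-a(p)}{p'-p}\ge-2 .
\]
Hence, $a$ is $2/t$-Lipschitz on $B_t$ and has an approximate
derivative $a'$ almost everywhere on $B$. For almost every $p\in B$,
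\begin{equation}\label{eq:curv}
t\,a'(p)\ge-2\quad\text{whenever }p\in A_t .
\end{equation}
We have $Y=T(P,Q)$, where $T(p,t):=(g(p)-t,\,p+a(p)t)$. The set
$B\times\R$ is a countable union of Borel sets on which $T$ is
Lipschitz, and $\det DT=1+1/N+ta'(p)$. Since
$\PP((P,Q)\in E)\le\PP(Y\in T(E))$ for Borel $E\subset B\times\R$, the
area formula shows that $(P,Q)$ has a density $\mu$ with
\begin{equation}\label{eq:dens}
\mu(p,t)\le\bigl|1+1/N+ta'(p)\bigr|\,\rho(g(p)-t)\,\pi(p+a(p)t).
\end{equation}
Moreover, $\mu(p,t)=0$ unless $p\in A_t\cap B$ and
$|a(p)t|\le C\delta(1+|t|)$.

\emph{Step 2: conservation of mass.} Fix a compact interval
$I\subset(0,1)$ and denote $m_1:=\E[U^+]=\E[U^-]$. As $\E[Q|P]=0$, we
have, almost everywhere,
\[
M(p):=\int_0^\infty|t|\,\mu(p,t)\,dt=\int_{-\infty}^0|t|\,\mu(p,t)\,dt,
\]
and
\begin{equation}\label{eq:mass}
\int_IM\,dp=\tfrac12\E[\,|Q|;P\in I]\to m_1\int_I\pi\,dp .
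\end{equation}
We compute $M(p)$ on a half-line where $ta'(p)\le0$. By
\eqref{eq:curv}, wherever $\mu>0$ on this half-line, the first factor
in \eqref{eq:dens} is at most $1/N+w(|ta'(p)|)$, where
$w(z):=|1-z|1_{\{z\le2\}}$. Since $g\to0$ uniformly on $I$,
translations are continuous in $L_1((1+|t|)dt)$, and $\pi$ is bounded
and continuous on $[0,1]$, we obtain, uniformly in almost all
$p\in I\cap B$,
\begin{equation}\label{eq:Mbound}
M(p)\le\pi(p)\Psi(|a'(p)|)+o(1),\qquad
\Psi(z):=\max_\pm\E[U^\pm w(z|U|)].
\end{equation}
As $U$ has a density, $\Psi$ is continuous, $\Psi(z)<\Psi(0)=m_1$ for
$z>0$, and $\Psi(z)\to0$ as $z\to\infty$. Also, $M=0$ outside $B$.
Comparing \eqref{eq:Mbound} with \eqref{eq:mass}, we conclude that
$M\to m_1\pi$ in $L_1(I)$, that the Lebesgue measure $|I\setminus B|$
tends to $0$, and that $a'\to0$ in measure on $I$.

Let $0<\theta<1$. If $p\in B\setminus B_\theta$ and $|a'(p)|\le1$,
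then on one of the half-lines $\mu(p,\cdot)$ is carried by
$\{|t|\le\theta\}$, and \eqref{eq:dens} gives $M(p)\le3\theta\max\pi$.
We fix $\theta$ so small that this bound is less than
$\frac12m_1\min\pi$. Then $|I\setminus B_\theta|\to0$. If $\tilde a$
is a $2/\theta$-Lipschitz extension of $a$ from $B_\theta$ to $\R$,
then
\begin{equation}\label{eq:small}
\int_I\bigl(|\tilde a'|+1_{\R\setminus B_\theta}\bigr)\,dp\to0 .
\end{equation}

\emph{Step 3: linearity between $P$ and $V$.} Fix $n\ge1$ and a
compact interval $I'$ in the interior of $I$, and set
\[
e(p):=\frac1N+\frac1\delta\int_{p-n\delta}^{p+n\delta}
\bigl(|\tilde a'|+1_{\R\setminus B_\theta}\bigr)\,dp' .
\]
By \eqref{eq:small}, $\int_{I'}e\,dp\to0$. By \eqref{eq:lip},
$\int_{I\cap B}(\delta/a)\,dp\le N\delta\int_Ig'\,dp\le C$. As $M$ is
bounded on $I$, for Borel $E\subset I$ and $\epsilon>0$ we have
\[
\PP(P\in E)\le\PP(|Q|\le\epsilon)+C|E|/\epsilon .
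\]
Recall that $Q\to-U\ne0$. It follows that, on $\{P\in I'\}$, the
probability of $P\notin B_\theta$ tends to $0$ and
$\delta e(P)/a(P)\to0$ in probability.

Suppose that $P\in I'\cap B_\theta$ and $|V-P|\le n\delta$. Every
interval of length $\delta e(P)$ between $P$ and $V$ meets $B_\theta$.
Hence, there is a monotone chain $P=p_0,\dots,p_l=V$ with steps at
most $2\delta e(P)$ and with $p_i\in B_\theta$ for $i<l$. We have
$|a(p_i)-a(P)|\le\delta e(P)$ and, by \eqref{eq:At},
$|\bar a(p_i,p_{i+1})-a(p_i)|\le2\delta e(P)/\theta$. Therefore, if
$\delta e(P)/a(P)$ is small,
\[
N(g(V)-R)=\sum_{i<l}\frac{p_{i+1}-p_i}{\bar a(p_i,p_{i+1})}
=\frac{V-P}{a(P)}\Bigl(1+O\Bigl(\frac{\delta e(P)}{a(P)}\Bigr)\Bigr).
\]
The first factor on the right equals $Q$ and tends to $-U$. By
Lemma~\ref{lem:len}, a suitable choice of $I$, $I'$, and $n$ makes the
probability of $\{P\in I',\ |V-P|\le n\delta\}$ arbitrarily close to
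$1$ for all large $N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:clt}]
\emph{Step 1: the limit equation.} Let $\chi\ge0$ be a continuous
function with compact support in $(0,1)$. By \eqref{eq:K} and Fubini's
theorem,
\[
N\int\chi K\,dg
=\E\Bigl[\,|Q|\,N\int_{(P\wedge V,\,P\vee V)}\chi\,dg\Bigr].
\]
By \eqref{eq:W} and \eqref{eq:lip}, the variable under the expectation
is bounded by $CW^2$. It converges in probability to $U^2\chi(V)$, by
Lemma~\ref{lem:lin} and because $g$ is almost surely continuous at $P$
and $V$. Thus,
\[
N\delta^2\int\chi\,\frac K\delta\,d\Bigl(\frac g\delta\Bigr)
\to\sigma^2\int\chi\pi\,dp .
\]
The integral on the left tends to the finite number
$\int\chi k\,d\gamma$. It follows that $1/(N\delta^2)$ has a limit
$\tau\in[0,\infty)$ and that
\begin{equation}\label{eq:ode}
k\,d\gamma=\tau\sigma^2\pi\,dp,\qquad dk=-\gamma\pi\,dp .
\end{equation}

\emph{Step 2: the boundary values.} We claim that $k(0+)=k(1-)=0$. By
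the symmetry $(U,V)\mapsto(-U,1-V)$, it is enough to treat the right
end. Suppose that $k(1-)>0$. Then $k\ge4\eta$ on $[1/2,1)$ for some
$\eta>0$. Let $p_*$ be the supremum of those $p$ for which all points
of $[1/2,p]$ are $\eta$-regular. We have $p_*\to1$. Since
$1/(N\delta)\le C\delta$, \eqref{eq:lip} gives $|g|\le C\delta$ on
$[1/2,p_*)$.

Fix $\epsilon>0$. If $1/2\le V<p_*-\epsilon\delta$, then either
$P\le V+\epsilon\delta$, or the point $V+\epsilon\delta$ is crossed.
In both cases, by \eqref{eq:hyp} and \eqref{eq:W},
\[
R\le C\delta+CW^2/(N\epsilon).
\]
If $p_*-\epsilon\delta\le V<p_*$, then $R\le W$. Hence, for a fixed
$p\in(1/2,1)$,
\[
K(p)-K(p_*)=\E[R;\,p<V\le p_*]
\le C\delta(1-p)+\frac C{N\epsilon}+C\epsilon\delta ,
\]
where $C$ does not depend on $p$ and $\epsilon$. We take $p$ close to
$1$ and $\epsilon$ small. As $1/N=o(\delta)$, we obtain
$K(p_*)\ge2\eta\delta$ for large $N$. In particular, $p_*<1$ and, by
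left continuity, $|g(p_*)|\le C\delta$. Lemma~\ref{lem:lip} and the
continuity of $K$ now show that all points near $p_*$ are
$\eta$-regular, contrary to the definition of $p_*$.

\emph{Step 3: identification of the limit.} If $\tau=0$, then $k$ is
an affine function of $F_V$ with zero boundary values, which
contradicts $k>0$. Thus, $\tau>0$. By \eqref{eq:ode}, $\gamma$ is
continuously differentiable with $\gamma'>0$, and
\[
k=\mathrm{const}\cdot\exp\Bigl(-\frac{\gamma^2}{2\tau\sigma^2}\Bigr),
\qquad\frac{dF_V}{d\gamma}=\frac k{\tau\sigma^2}.
\]
By Step 2, $\gamma$ maps $(0,1)$ onto $\R$. Hence, $\gamma(V)$ is
centered Gaussian with variance $\tau\sigma^2$. It follows that
$\gamma(V)=\sqrt\tau Z$ and $k(p)=\sqrt\tau\,\E[Z;V>p]$.

As $\sqrt N\delta\to1/\sqrt\tau$ and $0\le K/\delta\le1$, we deduce
that
\[
\sqrt Ng\to\sigma\Phi^{-1}\circ F_V,\qquad
\sqrt N\,\Pi_N=\sqrt N\int_0^1K\,dp\to\E[ZV].
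\]
The limits do not depend on the subsequence, so the whole sequences
converge. The first convergence is locally uniform, by monotonicity.
Since $P\to V$, we obtain $\sqrt NR=\sqrt Ng(P)\to Z$. Finally, by
\eqref{eq:mono}, $\liminf f(z/\sqrt N)\ge V$ on $\{Z<z\}$ and
$\limsup f(z/\sqrt N)\le V$ on $\{Z>z\}$. This proves the convergence
of the pricing rules.
\end{proof}

\section{Nonexistence of equilibrium with several stocks}

For one insider and any $m$, an equilibrium exists and is unique if
$Y$ has a strictly positive density, see \cite[Section~6]{KS2}. The
next theorem shows that this fails under competition. We denote by
$W_2$ the Wasserstein metric on the laws with finite second moments.

\begin{Theorem}\label{th:none}
Let $m\ge2$ and $N\ge2$. There is a nonempty $W_2$-open set of laws on
$\R^{2m}$ such that no equilibrium exists if the law of $Y$ belongs to
this set and has a density. The set contains a mixture of four
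nondegenerate Gaussian laws.
\end{Theorem}

\begin{proof}
We identify a plane in $\R^m$ with $\mathbb C$, denote by $A$ the
multiplication by $1-2i$, and let $r_j:=(-\frac12+\frac{\sqrt3}2i)^j$,
with $j$ taken modulo $3$. Then $\ip r{Ar}=|r|^2$ and
$\ip{r_j}{Ar_{j+1}}=\sqrt3-\frac12$. We set
\[
x_j:=(r_j,Ar_j),\qquad y_0=(u_0,v_0):=(u_0,-A^Tu_0/N),
\]
and take $u_0\in\mathbb C$ so large that $s(y_0-x_j)<0$ for all $j$.
Clearly, $s(x_j-x_l)>0$ for $j\ne l$. The terms with $u_0$ cancel in
the identity
\begin{equation}\label{eq:cycle}
\begin{split}
N\ip{r_{j+1}-r_j}{v_0-Ar_{j+1}}&-\ip{r_j-u_0}{A(r_{j+1}-r_j)}\\
&=(N-1)\bigl(\sqrt3-\tfrac32\bigr)>0 .
\end{split}
\end{equation}
Thus, for every $j$, \eqref{eq:nash} fails strictly for $Y=y_0$,
$X=x_j$, and $(r,p)=x_{j+1}$. For a small $\epsilon>0$ we define
\[
\nu:=\epsilon\delta_{y_0}
+\frac{1-\epsilon}3(\delta_{x_1}+\delta_{x_2}+\delta_{x_3}).
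\]
We claim that a neighborhood of $\nu$ has the required property. It
contains the convolution of $\nu$ with a narrow Gaussian law.

Otherwise, there are $Y_n$ with densities that admit equilibria and
whose laws converge to $\nu$ in $W_2$. Let $X_n$ and $G_n$ be given by
Theorem~\ref{th:struct}. The pairs $(X_n,Y_n)$ are bounded in $L_2$.
Along a subsequence, they converge in law to $(X,Y)$, where $Y$ has
law $\nu$ and $\E[Y|X]=X$. All sets $G_n$ meet a fixed ball. We can
thus assume that their Minty functions converge locally uniformly to
that of some $G\in\M$. By Skorokhod's representation, $X\in G$ and
\eqref{eq:nash} holds for $X$, $Y$, and $G$.

For a fixed $x\in G$, the set of $y$ that satisfy \eqref{eq:nash} is
convex, and $s(y-x)\le0$ on it by \eqref{eq:profit}. If the
conditional law of $Y$ given $X=x$ charges $y_1$ and $y_2$, then,
since its barycenter is $x$, this set contains $x+t(y_1-y_2)$ for
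small $t$. Hence, $s(y_1-y_2)\le0$. Therefore, each conditional law
charges at most one of the points $x_j$, and $X$ belongs to the union
of the segments $[x_j,y_0]$.

As $s(y_0-x_j)<0$, the segment $[x_j,y_0]$ contains at most one point
of the monotone set $G$. On $\{Y=x_j\}$, the variable $X$ equals such
a point $z_j\ne y_0$. It follows that $X\in\{z_1,z_2,z_3\}$ and, by
the martingale property, that
\[
|z_j-x_j|\le\frac{3\epsilon}{1-\epsilon}\,|y_0-x_j| .
\]
For some $j$, the event $\{Y=y_0,\ X=z_j\}$ has positive probability.
On this event, \eqref{eq:nash} with $(r,p)=z_{j+1}$ contradicts
\eqref{eq:cycle} if $\epsilon$ is sufficiently small.
\end{proof}

For a nondegenerate Gaussian $Y$ and one insider, the equilibrium is
unique and its pricing matrix is positive-definite
\cite[Section~6]{KS2}. Our last example shows that competition can
destroy both properties.

\begin{Example}
Let $m=2$, identify $\R^2$ with $\mathbb C$, and let $U$ and $\xi$ be
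independent standard complex Gaussian variables. We set
\[
V:=i\kappa U+\sqrt{1-\kappa^2}\,\xi,\qquad
\frac{2\sqrt N}{N+1}<\kappa<1 .
\]
For either of the two real roots $\lambda$ of
$\lambda^2-(N+1)\kappa\lambda+N=0$, we define $f(r):=i\lambda r$ and
determine $R$ by $f(R)=(NV-i\lambda U)/(N-1)$. The equation for
$\lambda$ states that $V-f(R)=(i\lambda U-V)/(N-1)$ is uncorrelated
with $R$. Hence, $f(R)=\E[V|R]$. Moreover, $f(U')=V$, so that every
order $q$ earns $\ip q{-i\lambda q}=0$ and \eqref{eq:avg} holds. We
obtain two linear equilibria with different prices, skew-symmetric
pricing matrices, and zero profits.
\end{Example}

\end{document}
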